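# The Price of a Hidden Label: How Close to Optimal Are Gaussian Mixture Knockoffs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to build knockoffs for a Gaussian mixture is to draw the hidden label from its posterior and then make a Gaussian knockoff inside that component. Validity does not require a knockoff to respect the label, so this construction may waste power. We determine how much, by comparing its feature-by-feature separation with that of every valid knockoff. With $l$ components, once $O(l^2)$ entries per sample are set aside, the worst-case loss is a factor of order exactly $l^2$, whatever the dimension and the covariances. For well-separated components the factor tends to one. For components with a common covariance, setting aside $N$ entries gives the sharp factor $(1+o(1))\coth^2\big(\frac{\log N}{2l}\big)$ when $\log l=o(\log N)$. Consequently, under bounded fourth moments, the sampler is asymptotically optimal for all common-covariance mixtures in dimension $d$ if and only if $l=o(\log d)$.

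## 1 INTRODUCTION

The Model-X knockoff procedure (Barber and Candès, 2015; Candès et al., 2018) compares each feature with a synthetic control. Any valid control gives a false discovery guarantee, but discoveries require the control to differ from the feature. A knockoff sampler should therefore be judged by how much separation it can provide.

Gimenez, Ghorbani and Zou (2019) gave a sampler for latent variable models, with Gaussian mixtures as the main application. It draws a label and then treats that label as known. The knockoff is confined by the covariance of a single component, which can be much smaller than the covariance of the mixture. This raises a question: *how much better can a valid knockoff be if it ignores the label?*

The usual limit on separation is that the joint covariance of features and knockoffs must be positive semidefinite. Bates et al. (2021) characterize all knockoff distributions and use this covariance bound as a benchmark. Liu and Rigollet (2019), Li and Fithian (2021) and Spector and Janson (2022) relate the joint covariance to power, with theory for Gaussian or fixed designs. Other constructions condition on sufficient statistics (Huang and Janson, 2020) or on latent variables (Berti et al., 2023), and Romano et al. (2020) use the mixture sampler as an oracle when evaluating deep generators. To our knowledge, none of this work bounds the loss of the mixture sampler against all valid knockoffs. The covariance bound cannot do so: already with two components, it leaves an unbounded gap.

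**Our Contributions.** First, we prove a new necessary condition on knockoffs. For any mixture of $l$ distributions, every knockoff obeys the *within-component* covariance bounds up to a factor $400l^2$, outside $200l^2$ entries per sample on average. The order $l^2$ of the factor is attained by Gaussian mixtures. Second, we show that the factor tends to one for separated Gaussian components, with no condition on weights or condition numbers. Third, we find the sharp asymptotic factor for a common covariance and arbitrary overlap. The last two results identify, in high dimension, the whole set of achievable feature–knockoff correlations.

## 2 KNOCKOFF BACKGROUND

Let $K\in\{1,\dots,l\}$ have probabilities $\lambda_k$, and let $X\mid K=k\sim\mathcal N(\mu_k,\Sigma_k)$ in $\mathbb R^d$, with $\Sigma_k\succ0$. Write $P$ for this mixture. A *knockoff* is a vector $\tilde X$ such that the law of $(X,\tilde X)$ is unchanged when $X_j$ and $\tilde X_j$ are exchanged, for every $j$. It is generated without looking at the response.

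**Definition 2.1 (Separation).** Put $\Delta=(X-\tilde X)/2$. The separation of the knockoff is the vector $s$ with $s_j=\mathbb E\Delta_j^2$.

Separation determines the joint covariance, because $\operatorname{Cov}(X,\tilde X)=\operatorname{Cov}(X)-2\operatorname{diag}(s)$. The covariance bound is
$$\operatorname{diag}(s)\preceq\operatorname{Cov}(X).\tag{1}$$

Separation also measures sample efficiency. Suppose $Y=\beta^\top X+\mathcal N(0,1)$. The Kullback–Leibler (KL) divergence between the law of $(X,\tilde X,Y)$ and its law after exchanging the $j$th pair is exactly $2\beta_j^2s_j$. Dividing $s_j$ by $\rho$ thus multiplies by $\rho$ the sample size needed to accumulate the same divergence.

**Gaussian Mixture Knockoffs.** The sampler of Gimenez et al. (2019) draws $K$ given $X$. It then draws $\tilde X$ so that, given $K=k$, the pair is Gaussian with cross-covariance $\Sigma_k-D_k$, where $D_k$ is diagonal. We allow the joint covariance to be singular. Writing $D_k=2\operatorname{diag}(g_k)$, the separations it achieves form the set
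$$\mathcal G=\Big\{\sum_k\lambda_kg_k:\ g_k\in\mathbb R_+^d,\ \operatorname{diag}(g_k)\preceq\Sigma_k\Big\}.$$
By (1) applied within each component, every knockoff that is valid conditionally on the label has its separation in $\mathcal G$.

A comparison with arbitrary knockoffs must allow a few exceptional entries. For $d=1$ and equally weighted components $\mathcal N(\pm a,1)$, we have $\mathcal G=[0,1]$, while an independent copy has separation $(1+a^2)/2$. We ask whether such a gain can be spread over many features.

**Definition 2.2 (Price of the label).** An *$N$-trimming* is a measurable $\theta=\theta(X,\tilde X)\in[0,1]^d$ with $\sum_j\mathbb E\theta_j\le N$. The trimmed separation is $s_j^\theta=\mathbb E[(1-\theta_j)\Delta_j^2]$. The *price* $\rho(P,N)$ is the infimum of the $\rho\ge1$ such that every knockoff has an $N$-trimming with $s^\theta\in\rho\,\mathcal G$.

In words, after discarding $N$ entries per sample on average from the competitor, a single choice of $D_1,\dots,D_l$ matches it within a factor $\rho$ on all features at once.

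Let $\rho_{\rm all}(l,N)$ be the supremum of $\rho(P,N)$ over all dimensions and all Gaussian mixtures with at most $l$ components. Let $\rho_{\rm com}(l,N)$ be the same supremum over mixtures with a common covariance.

## 3 THE PRICE OF CONDITIONING ON A LABEL

**Arbitrary Components.** We start with a bound that involves only the number of components.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $l\ge1$ and $N\ge200l^2$,*
$$c\,l^2\le\rho_{\rm all}(l,N)\le400\,l^2 .$$
*The upper bound also holds for non-Gaussian components with covariances $\Sigma_k$, with $\mathcal G$ defined by the same formula.*

The proof is in Appendix A.2. Given the unordered pairs $\{X_j,\tilde X_j\}$, the vector $X$ is a uniform vertex of a box. When many sides of the box contribute to its variance, a partition into $l$ pieces can reduce that variance by a factor of order at most $l^2$. Semidefinite duality turns this into a statement about all features simultaneously.

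**Separated Components.** Let $\Gamma(P)$ be the smallest symmetrized divergence $\mathrm{KL}(P_k\|P_{k'})+\mathrm{KL}(P_{k'}\|P_k)$ between two components.

**Theorem 3.2.** *For every $l$ and $\eta>0$ there are finite $N$ and $\Gamma_0$, depending only on $l$ and $\eta$, such that every Gaussian mixture with at most $l$ components and $\Gamma(P)\ge\Gamma_0$ has $\rho(P,N)\le1+\eta$.*

The proof, in Appendix A.3, shows that a bounded number of coordinates nearly determines the label on a typical box. Thus every valid knockoff comes close to conditioning on the label.

**Common Covariance.** When components overlap, the label cannot be recovered, and one might expect a large gain from ignoring it. With a common covariance, this gain requires many components.

**Theorem 3.3.** *If $N\to\infty$ and $\log l=o(\log N)$, then*
$$\rho_{\rm com}(l,N)=(1+o(1))\coth^2\Big(\frac{\log N}{2l}\Big).$$
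*Moreover, for all $l,N$ and $0<\delta\le1/10$ such that $L:=\log\big(\delta^3N/(2400\,l^6)\big)\ge2$,*
$$\rho_{\rm com}(l,N)\le(1+10\delta)\coth^2\Big(\frac{L}{2l}\Big).\tag{2}$$

The proof is in Appendix A.4. The formula has a simple explanation. A sum of $N$ comparable random signs with total variance $\rho$ has nearly Gaussian tails out to about $\sqrt N$ standard deviations. Validity forces the mixture to cover these tails. A unit-variance component centered at $m$ covers roughly the points with $|x-m|\le|x|/\sqrt\rho$, an interval of logarithmic length $2\operatorname{artanh}(1/\sqrt\rho)$. Covering both tails requires $2l\operatorname{artanh}(1/\sqrt\rho)\approx\log N$.

## 4 OPTIMALITY IN HIGH DIMENSION

Under a moment bound, trimming can be removed from the statements. Call the mixture sampler *asymptotically optimal* along a sequence of mixtures with $d\to\infty$ if
$$\sup_{\text{knockoffs}}\ \min_{g\in\mathcal G}\ \frac1d\sum_{j=1}^d(s_j-g_j)^2\longrightarrow0 .$$

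**Corollary 4.1.** *Suppose $\mathbb E(X_j-\mathbb EX_j)^4\le B$ for all $j$ and $d$. The mixture sampler is asymptotically optimal in each of the following cases:*

1. *$l$ is bounded and $\Gamma(P)\to\infty$;*
2. *the components have a common covariance and $l=o(\log d)$.*

*For every $a>0$, optimality fails along some sequence of common-covariance mixtures with bounded fourth moments and $l\le a\log d$.*

The proof is in Appendix A.5. For standardized features, $\operatorname{Corr}(X_j,\tilde X_j)=1-2s_j$. In both cases of the corollary, the smallest mean absolute correlation over all valid knockoffs is therefore
$$\min_{g\in\mathcal G}\frac1d\sum_j|1-2g_j|+o(1).$$
This is a semidefinite program, and its solution gives the matrices $D_k$ to use.

**The Covariance Bound Can Be Far from Attainable.** Let $u=(1,\dots,1)/\sqrt d$ and fix a small $\sigma>0$. Mix $\mathcal N(u,\Sigma)$ and $\mathcal N(-u,\Sigma)$ equally, where $\Sigma=\sigma^2uu^\top+(I-uu^\top)$. Then $\operatorname{Cov}(X)=I+\sigma^2uu^\top$, so (1) permits zero correlation between every feature and its knockoff. However, each $g\in\mathcal G$ has average entry at most $u^\top\Sigma u=\sigma^2$. By Corollary 4.1, every valid knockoff has average correlation at least $1-2\sigma^2-o(1)$.

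**A Standard Benchmark.** Romano et al. (2020) test their generator on three centered autoregressive components with parameters $0.3$, $0.5$ and $0.7$. Here $\Gamma(P)$ grows linearly in $d$. As $d\to\infty$, no exact sampler improves on the optimally tuned mixture sampler by a nonvanishing amount in mean absolute correlation.

**Discussion.** Conditioning on a label costs a factor of order $l^2$ at worst, and asymptotically nothing in two common settings. In those settings, poor separation of the tuned sampler is a property of the feature distribution, which no other exact algorithm can repair.

These results concern exact knockoffs. Theorem 3.3 uses validity far into the tails, and we make no corresponding claim for approximate knockoffs. Separation also does not determine power for an arbitrary nonlinear response. We have not optimized the constants in Theorems 3.1 and 3.2.

# APPENDIX

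## A Proofs

### A.1 Boxes, Duality and Anti-Concentration

Fix a knockoff, and draw $K$ from its posterior given $X$. As is standard, we condition on the unordered pairs. Put $M=(X+\tilde X)/2$ and $\mathcal C=\sigma(M,|\Delta_1|,\dots,|\Delta_d|)$. Exchangeability gives
$$X_j=M_j+\varepsilon_j|\Delta_j|,$$
where $\varepsilon$ is uniform on $\{\pm1\}^d$ and independent of $\mathcal C$. When $\Delta_j=0$, we use a fresh coin for $\varepsilon_j$.

Call $(w,A_1,\dots,A_l)$ a *certificate* if $w\in\mathbb R_+^d$, $A_k\succeq0$ and $(A_k)_{jj}\ge w_j$ for all $j,k$. Given a certificate, set
$$R_k=\|A_k^{1/2}(X-\mu_k)\|^2,\qquad R=R_K,\qquad\text{so that}\quad\mathbb ER=\sum_k\lambda_k\operatorname{tr}(A_k\Sigma_k).$$

**Lemma A.1.** *Suppose that for every certificate there is an $N$-trimming with $w^\top s^\theta\le\rho\,\mathbb ER$. Then some $N$-trimming has $s^\theta\in\rho\,\mathcal G$. For a common covariance, it suffices to consider certificates with $A_1=\dots=A_l$.*

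*Proof.* The $N$-trimmings form a convex, weak-star compact subset of $(L^\infty)^d$. Since $\Delta_j^2\in L^1$, their separations form a compact convex set. If this set misses the closed convex set $\rho\,\mathcal G-\mathbb R_+^d$, a separating hyperplane gives $w\ge0$ with
$$\min_\theta w^\top s^\theta>\rho\max_{g\in\mathcal G}w^\top g .$$
Since $\Sigma_k\succ0$, strong semidefinite duality gives
$$\max\{w^\top g:g\ge0,\ \operatorname{diag}(g)\preceq\Sigma_k\}=\min\{\operatorname{tr}(A\Sigma_k):A\succeq0,\ A_{jj}\ge w_j\ \forall j\}.$$
The minimizers form a certificate that contradicts the hypothesis. They can be taken equal when the $\Sigma_k$ are equal.

Hence $s^\theta\le\rho g$ entrywise for some $\theta$ and some $g\in\mathcal G$. The conclusion follows because $\mathcal G$ is downward closed in $\mathbb R_+^d$. ∎

The next lemma is a Euclidean form of the classical Kolmogorov–Rogozin inequality. We include a proof, by the Fourier method of Esseen (1968), to have an explicit dimension-free constant.

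**Lemma A.2.** *Let $m,a_1,\dots,a_d$ be Euclidean vectors, let $\tau>0$, and suppose $t=\sum_j\min(\|a_j\|^2/\tau^2,1)>0$. Then*
$$\mathbb P\Big(\Big\|m+\sum_j\varepsilon_ja_j\Big\|\le\tau\Big)\le7/\sqrt t .$$

*Proof.* Rescale so that $\tau=1$, discard zero vectors, and put $\alpha_j=\min(\|a_j\|^2,1)$. Let $G$ be a standard Gaussian vector. We use $e^{-\|x\|^2/2}=\mathbb Ee^{i\langle G,x\rangle}$, then $|\cos x|\le e^{-\sin^2(x)/2}$, then Jensen's inequality. The probability is at most
$$\sqrt e\ \mathbb E\prod_j|\cos\langle G,a_j\rangle|\le\sqrt e\sum_j\frac{\alpha_j}{t}\,\mathbb E\exp\Big(-\frac{t}{2\alpha_j}\sin^2\langle G,a_j\rangle\Big).$$
By unimodality, the density of $\langle G,a_j\rangle$ modulo $\pi$ is at most $(\sqrt{2\pi}\|a_j\|)^{-1}+\pi^{-1}\le\alpha_j^{-1/2}$. Also $|\sin x|\ge2|x|/\pi$ on $[-\pi/2,\pi/2]$. Each expectation on the right is therefore at most $\pi^{3/2}/\sqrt{2t}$, and $\sqrt e\,\pi^{3/2}/\sqrt2<7$. ∎

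Given a certificate and an integer $n\ge1$, let $V_n$ be the sum of the numbers $w_j\Delta_j^2$ after the $n$ largest are removed. It is $\mathcal C$-measurable.

**Lemma A.3.** *For every event $F$, on the set where $\mathbb P(F\mid\mathcal C)\ge14l/\sqrt n$,*
$$\mathbb E[R\mathbf 1_F\mid\mathcal C]\ge\mathbb P(F\mid\mathcal C)\,\frac{V_n}{2n}.$$

*Proof.* Condition on $\mathcal C$, assume $V_n>0$, and put $\tau^2=V_n/n$. Then $\sum_j\min(w_j\Delta_j^2/\tau^2,1)\ge n$. Indeed, either the $n$ largest terms each contribute one, or all the remaining terms are untruncated and contribute $n$ in total.

Apply Lemma A.2 to $a_j=|\Delta_j|A_k^{1/2}e_j$, which satisfies $\|a_j\|^2\ge w_j\Delta_j^2$. A union bound over $k$ gives
$$\mathbb P(R\le\tau^2\mid\mathcal C)\le7l/\sqrt n\le\tfrac12\mathbb P(F\mid\mathcal C).$$
So $R>\tau^2$ on at least half of the conditional mass of $F$. ∎

Our lower bounds use mixtures that are non-Gaussian along a single direction, a shape familiar from Diakonikolas et al. (2017). Write $\varphi$ for the standard normal density.

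**Lemma A.4.** *Let $f$ be the density of $\sum_k\lambda_k\mathcal N(m_k,\sigma_k^2)$, and suppose $f\ge\alpha\varphi$ on $[-\sqrt{2d},\sqrt{2d}]$, where $0<\alpha\le1$. With $u=(1,\dots,1)/\sqrt d$, let $P$ have weights $\lambda_k$ and*
$$\mu_k=m_ku,\qquad\Sigma_k=\sigma_k^2uu^\top+2(I-uu^\top).$$
*Every $g\in\mathcal G$ has $\sum_jg_j\le d\sum_k\lambda_k\sigma_k^2$, while some knockoff has $\sum_js_j\ge\alpha(d-4)$. Moreover,*
$$\rho(P,N)\ge\frac{\alpha(1-4/d)-\sqrt{3N/d}}{\sum_k\lambda_k\sigma_k^2}.\tag{3}$$

*Proof.* The first claim follows by testing $\operatorname{diag}(g_k)\preceq\Sigma_k$ on $u$.

Take independent $G\sim\mathcal N(0,I)$ and $G'\sim\mathcal N(0,I-uu^\top)$. Let $\nu$ be $\alpha$ times the law of $(G'+G,\,G'-G)$, restricted to the event $\|G\|^2\le2d$. This measure is invariant under every swap. Its first marginal $\nu_1$ is supported on $\{|u^\top x|\le\sqrt{2d}\}$. The density of $P$ relative to the law of $G'+G$ is $(f/\varphi)(u^\top x)$, so $\nu_1\le P$. Adding the measure $P-\nu_1$ on the diagonal $\tilde x=x$ produces a valid knockoff law.

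On $\{\|G\|^2>2d\}$ we have $\|G\|^2\le2(\|G\|^2-d)^2/d$, and the right side has mean $4$. Hence $\sum_js_j\ge\alpha(d-4)$. Finally, $\sum_j\mathbb E\Delta_j^4\le3d$. By Cauchy–Schwarz, an $N$-trimming removes at most $\sqrt{3dN}$ from $\sum_js_j$. ∎

### A.2 Proof of Theorem 3.1: Arbitrary Components

**Upper Bound.** Apply Lemma A.3 with $n=200l^2$ and $F$ the whole space. It gives
$$\mathbb EV_n\le400\,l^2\,\mathbb ER.\tag{4}$$
Trim the $n$ coordinates with the largest $w_j\Delta_j^2$, and apply Lemma A.1. Gaussianity was not used.

**Lower Bound.** Since the price is at least one, we may assume $l\ge7$. Put $n=\lfloor l/7\rfloor$ and $q=\lceil\log_2n\rceil$.

For $0\le i\le q$, divide each of $[i,i+1]$ and $[-i-1,-i]$ into $\lceil n2^{-i}\rceil$ intervals of equal length $h_i$. At the midpoint of each interval, place a Gaussian with standard deviation $h_i$ and weight $h_i\varphi(i)/\varphi(1)$. On that interval its weighted density is at least $\varphi(i)\ge\varphi(x)$. Add $\mathcal N(0,4)$ with weight $2e^{-3q^2/8}$. Its weighted density is at least $\varphi(x)$ for $|x|\ge q$.

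We have used at most $4n+2(q+1)+1\le7n\le l$ components, and their sum dominates $\varphi$ on $\mathbb R$. The sum of their weights times their variances is at most
$$\frac{2}{\varphi(1)n^2}\sum_{i\ge0}4^i\varphi(i)+8e^{-3q^2/8}\le\frac C{n^2}$$
for an absolute constant $C$. Let $1/\alpha\ge1$ be the total weight, and normalize. Then $f\ge\alpha\varphi$ and $\sum_k\lambda_k\sigma_k^2\le\alpha C/n^2$. Letting $d\to\infty$ in (3) gives $\rho_{\rm all}(l,N)\ge n^2/C$ for every $N$. ∎

### A.3 Proof of Theorem 3.2: Separated Components

A polynomial $p$ on $\{\pm1\}^d$, written in multilinear form, is *$r$-regular* if $\mathbb E\operatorname{Var}(p\mid\varepsilon_{-j})\le r\operatorname{Var}(p)$ for all $j$. We use three known facts about polynomials of degree at most two. Here $G$ is a standard Gaussian vector and $C$ is an absolute constant.

1. For $p\ne0$ and $t>0$, $\mathbb P(|p(G)|\le t\|p(G)\|_2)\le C\sqrt t$ (Carbery and Wright, 2001).
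2. If $p$ is multilinear and $r$-regular, the distribution functions of $p(\varepsilon)$ and $p(G)$ differ by at most $Cr^{1/16}$ (Mossel et al., 2010; see Kane, 2012, Theorem 12).
3. For $r,\gamma\in(0,1/4)$ and any $p$, there is a decision tree on the coordinates, of depth bounded in terms of $r$ and $\gamma$ alone, with the following property. With probability at least $1-\gamma$, the restriction of $p$ to the leaf reached by $\varepsilon$ either is $r$-regular or has a constant sign with probability at least $1-\gamma$ (Kane, 2012, Proposition 15, strengthening Diakonikolas et al., 2010).

**Lemma A.5.** *For each $\beta\in(0,1)$ there are $n_\beta$ and $T_\beta\ge2$ with the following property. For every polynomial $h$ of degree at most two on $\{\pm1\}^d$, some set $J$ of at most $n_\beta$ coordinates satisfies*
$$\mathbb E\min\big\{\mathbb P(|h|\le1\mid\varepsilon_J),\ \mathbb P(|h|>T_\beta\mid\varepsilon_J)\big\}\le\beta .$$
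*The inequality remains true when $J$ is enlarged.*

*Proof.* The minimum is concave, so refining the conditioning can only decrease the left side. This proves the last claim.

By facts 1 and 2, an $r$-regular $p$ satisfies $\mathbb P(|p|\le1)\le C'(\|p\|_2^{-1/2}+r^{1/16})$ for an absolute $C'$. Put $\gamma=\beta/4$, choose $r<1/4$ with $C'r^{1/16}\le\gamma/2$, and set $T_\beta=\max\{2,(2C'/\gamma)^2/\sqrt\gamma\}$.

Apply fact 3 to $h-2$, noting that adding a constant does not affect regularity. On a regular leaf, either $\mathbb P(|h|\le1)\le\gamma$ or $\|h\|_2\le(2C'/\gamma)^2$. In the latter case $\mathbb P(h>T_\beta)\le\gamma$. On a leaf with nearly constant sign, one of these two probabilities is again at most $\gamma$. Their minimum thus has mean at most $2\gamma$ over the leaves.

Repeat the argument with $-h$. Let $J$ consist of all coordinates appearing in the two trees, and use $\min(a,b+b')\le\min(a,b)+\min(a,b')$. ∎

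**Lemma A.6.** *For $T\ge1$ and $\gamma>0$ there is $\Gamma_0$ with the following property. Any two nondegenerate Gaussians with symmetrized divergence at least $\Gamma_0$ can be ordered as $Q,Q'$ so that some polynomial $h$ of degree at most two has*
$$Q(|h|>1)\le\gamma,\qquad Q'(|h|\le T)\le\gamma .$$

*Proof.* Suppose first that the $L^2(Q)$ and $L^2(Q')$ norms are within a factor $H$ of each other on all such polynomials. Choose affine coordinates with $Q=\mathcal N(0,I)$ and $Q'=\mathcal N(m,\operatorname{diag}(v))$. The polynomial $x_i-m_i$ shows that $1/v_i\le H^2$.

Let $p=\log(dQ'/dQ)$, and let $\Gamma$ be the symmetrized divergence. Then
$$2\Gamma=\sum_i\Big[\frac{(v_i-1)^2}{v_i}+m_i^2\Big(1+\frac1{v_i}\Big)\Big],\qquad\operatorname{Var}_Q(p)=\sum_i\Big[\frac{(v_i-1)^2}{2v_i^2}+\frac{m_i^2}{v_i^2}\Big]\le2H^2\Gamma .$$
Thus $\Gamma=\mathbb E_{Q'}(p-\mathbb E_Qp)\le H\sqrt{2H^2\Gamma}$, which gives $\Gamma\le2H^4$.

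If $\Gamma>2H^4$, we can therefore order the pair and find $h$ with $\|h\|_{L^2(Q)}=\sqrt\gamma$ and $\|h\|_{L^2(Q')}>H\sqrt\gamma$. Markov's inequality gives the first bound. Fact 1 gives the second once $H$ is large in terms of $T$ and $\gamma$. ∎

*Proof of Theorem 3.2.* Fix a certificate and small $\beta,\gamma>0$, with $l\sqrt{3\beta}<1$. Put $n=\lceil(14l/\beta)^2\rceil$. Take $\Gamma_0$ from Lemma A.6 with $T=T_\beta$, which gives a polynomial $h$ for each pair of components.

Let $F$ be the event that, for some pair containing $K$, the value $h(X)$ is atypical for $K$. This means $|h(X)|>1$ if $K$ is first in the pair, and $|h(X)|\le T_\beta$ if it is second. Then $\mathbb P(F\mid K)\le l\gamma$. Gaussian fourth moments give $\mathbb E[R^2\mid K]\le3\,\mathbb E[R\mid K]^2$, so
$$\mathbb E[R\mathbf 1_F]\le\sqrt{3l\gamma}\ \mathbb ER.\tag{5}$$

Given $\mathcal C$, each $h(X)$ has degree at most two in $\varepsilon$. Let $J$ be the union of the sets from Lemma A.5 and the $n$ indices with the largest $w_j\Delta_j^2$. Taking the first admissible choices in a fixed order makes $J$ measurable with respect to $\mathcal C$. We trim $J$, which has size at most $N:=n+l^2n_\beta$. It remains to bound the mean of
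$$V=\sum_{j\notin J}w_j\Delta_j^2\le V_n .$$

Let $\mathcal S=\sigma(\mathcal C,\varepsilon_J)$, $p_k=\mathbb P(K=k\mid\mathcal S)$ and $\zeta=1-\max_kp_k$. We have $\zeta\le\sum_{k<k'}\min(p_k,p_{k'})$. Each term is at most $\mathbb P(F\mid\mathcal S)$ plus the minimum appearing in Lemma A.5. Hence
$$\mathbb E[\zeta\mid\mathcal C]\le\tfrac12l^2\big(\beta+\mathbb P(F\mid\mathcal C)\big).\tag{6}$$

Given $\mathcal S$, let $k$ be a most likely label. Then $R_k=\|m+\sum_{j\notin J}\varepsilon_ja_j\|^2$, with uniform signs and $\|a_j\|^2\ge w_j\Delta_j^2$. Expanding gives $\mathbb E[R_k\mid\mathcal S]\ge V$ and $\mathbb E[R_k^2\mid\mathcal S]\le3\,\mathbb E[R_k\mid\mathcal S]^2$. By Cauchy–Schwarz,
$$\mathbb E[R\mid\mathcal S]\ge\mathbb E[R_k\mathbf 1_{K=k}\mid\mathcal S]\ge(1-\sqrt{3\zeta})_+\,V .$$

Where $\mathbb P(F\mid\mathcal C)\le\beta$, this and (6) give $\mathbb E[R\mid\mathcal C]\ge(1-l\sqrt{3\beta})V$. Where $\mathbb P(F\mid\mathcal C)>\beta$, Lemma A.3 gives $V\le(2n/\beta)\,\mathbb E[R\mathbf 1_F\mid\mathcal C]$. Together with (5),
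$$\mathbb EV\le\Big(\frac1{1-l\sqrt{3\beta}}+\frac{2n}\beta\sqrt{3l\gamma}\Big)\mathbb ER .$$
Choose $\beta$ and then $\gamma$ so that the factor is at most $1+\eta$, and apply Lemma A.1. ∎

### A.4 Proof of Theorem 3.3: Common Covariance

**Upper Bound.** Let $\Sigma$ be the common covariance, and set
$$\tau^2=\frac{600l^3}N,\qquad a=\frac{2l}\delta,\qquad b=\frac{\sqrt{\delta/l}}\tau,\qquad\kappa=\tanh\frac L{2l}.$$
Then $L=2\log(b/a)$. Since $L\ge2$, we have $\tau\le1$ and $\kappa\ge1/(2l)$.

We first prove that every $u$ with $u^\top\Sigma u=1$ satisfies
$$\mathbb E\,\#\{j:|u_j\Delta_j|>\tau\}\le\frac Nl,\qquad\mathbb EV\le\frac{1+10\delta}{\kappa^2},\tag{7}$$
where $V=\sum_ju_j^2\Delta_j^2\,\mathbf 1\{|u_j\Delta_j|\le\tau\}$.

*Large coordinates.* Apply (4) to the certificate $w_j=u_j^2$, $A_k=uu^\top$, for which $\mathbb ER=1$. This gives $\mathbb E\sum_j\min(u_j^2\Delta_j^2,1)\le200l^2+400l^2$. Dividing by $\tau^2$ proves the first claim in (7).

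*A test function.* Put $D(y)=\min_k|y-u^\top\mu_k|$ and $\Phi=\exp\big((1-\delta)D(u^\top X)^2/2\big)$. Since $u^\top(X-\mu_K)$ is standard normal, $\mathbb E\Phi\le\delta^{-1/2}$.

Let $\mathcal S$ be generated by $\mathcal C$ and the signs of the coordinates with $|u_j\Delta_j|>\tau$. Given $\mathcal S$,
$$u^\top X=m+\sum_j\varepsilon_ja_j,\qquad|a_j|\le\tau,\qquad\sum_ja_j^2=V,$$
where the sums run over the remaining coordinates. Put $U=(1-\delta)(1-2\delta)^2\kappa^2V$. We claim that
$$\log\mathbb E[\Phi\mid\mathcal S]\ge\tfrac12a^2(U-1).\tag{8}$$
This is clear if $U\le1$, because $\Phi\ge1$. Suppose $U>1$, so that $V>1$.

*A point far from every center.* For real $y$, the set $\{z:|z-y|<\kappa|z|\}$ is open and has measure at most $2\operatorname{artanh}\kappa=L/l$ under $dz/|z|$. The compact set $\{a\le|z|\le b\}$ has measure $L$, and every open set containing it has strictly larger measure. So $l$ such sets cannot cover it. Taking $y=(u^\top\mu_k-m)/\sqrt V$ for $k=1,\dots,l$, we obtain $z$ with
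$$a\le|z|\le b,\qquad D(m+z\sqrt V)\ge\kappa|z|\sqrt V .$$

*Tilting toward that point.* Put $t=z/\sqrt V$. Let $\nu$ make the signs independent with means $\tanh(ta_j)$. Its KL divergence from the uniform law is
$$\sum_j\big(ta_j\tanh(ta_j)-\log\cosh(ta_j)\big)\le t^2V/2=z^2/2 .$$
Using $|\tanh x-x|\le|x|^3/3$ and $V>1$,
$$\Big|\mathbb E_\nu\sum_j\varepsilon_ja_j-z\sqrt V\Big|\le\frac{|t|^3\tau^2V}3\le\frac{b^2\tau^2}3|z|\sqrt V\le\delta\kappa|z|\sqrt V .$$
The standard deviation of the sum under $\nu$ is at most $\sqrt V\le\delta\kappa|z|\sqrt V$, because $\delta\kappa a\ge1$. As $D$ is 1-Lipschitz, it follows that $\mathbb E_\nu D(u^\top X)\ge(1-2\delta)\kappa|z|\sqrt V$. The Gibbs variational inequality now gives
$$\log\mathbb E[\Phi\mid\mathcal S]\ge\frac{1-\delta}2\,\mathbb E_\nu D(u^\top X)^2-\frac{z^2}2\ge\frac{z^2}2(U-1),$$
which proves (8).

Taking expectations in (8) and using Jensen's inequality, we get $\mathbb EU\le1+a^{-2}\log(1/\delta)\le1+\delta$. For $\delta\le1/10$,
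$$\frac{1+\delta}{(1-\delta)(1-2\delta)^2}\le1+10\delta,$$
so (7) follows.

*Combining directions.* Consider a certificate $(w,A,\dots,A)$. Choose an orthonormal basis $(v_i)$ such that, for $i\ge l$, the vector $v_i$ is orthogonal to every $A^{1/2}(\mu_k-\mu_1)$. Put $u_i=A^{1/2}v_i$, so that $A=\sum_iu_iu_i^\top$.

For $i\ge l$, all components have the same mean along $u_i$. Therefore
$$\mathbb E\sum_ju_{ij}^2\Delta_j^2=\mathbb E\operatorname{Var}(u_i^\top X\mid\mathcal C)\le u_i^\top\Sigma u_i .$$
For each nonzero $u_i$ with $i<l$, normalize it, apply (7), and trim its large coordinates. Their union defines an $N$-trimming. Since $w_j\le\sum_iu_{ij}^2$, summing over $i$ gives
$$w^\top s^\theta\le(1+10\delta)\kappa^{-2}\operatorname{tr}(A\Sigma).$$
Lemma A.1 proves (2).

If $\log l=o(\log N)$, take $\delta=1/\log N$, so that $L=(1-o(1))\log N$. Concavity of $\tanh$ gives $\coth(xy)\le x^{-1}\coth y$ for $0<x\le1$ and $y>0$. This yields the asymptotic upper bound.

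**Lower Bound.** We cover the center of a Gaussian density with a uniform grid and its tails with a geometric grid. The latter is the grid of a logarithmic quantizer (Elia and Mitter, 2001).

**Lemma A.7.** *For each $\eta\in(0,1/3)$ there is $C_\eta$ with the following property. For all $\sigma\in(0,1)$ and $\Lambda\ge1$, some mixture of at most*
$$\frac{C_\eta}\sigma+\frac{\log\Lambda}{\operatorname{artanh}((1-\eta)\sigma)}$$
*Gaussians of variance $\sigma^2$ has density at least $(1-3\eta)\varphi$ on $[-\Lambda,\Lambda]$. Its centers have absolute value at most $2\Lambda+C_\eta$.*

*Proof.* Choose $x_0\ge1$, depending only on $\eta$, with $\eta x_0^2\ge1$ and $4e^{-\eta x_0^2/2}\le\eta$.

*Tails.* Put $\omega=(1-\eta)\sigma$, $r=(1+\omega)/(1-\omega)\ge1+\sigma$ and $x_i=x_0r^i$. For each $i\ge0$ with $x_i<\Lambda$, place components at $\pm(1+\omega)x_i$, each with weight $\sigma e^{-\eta x_i^2/2}$.

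A point $x\in[x_i,x_{i+1}]$ is within $\omega x$ of $(1+\omega)x_i$. The weighted density at $x$ is thus at least
$$e^{-\eta x_i^2/2}\varphi((1-\eta)x)\ge\varphi(x),$$
and likewise at $-x$. There are at most $2+\log\Lambda/\operatorname{artanh}\omega$ such components. Since $x_i^2\ge x_0^2(1+2i\sigma)$, their total weight is at most
$$\frac{2\sigma e^{-\eta x_0^2/2}}{1-e^{-\sigma}}\le4e^{-\eta x_0^2/2}\le\eta .$$

*Center.* Write a standard normal variable as $\xi+\sigma G$, with independent $\xi\sim\mathcal N(0,1-\sigma^2)$ and $G\sim\mathcal N(0,1)$. Given $\xi+\sigma G=x$, the law of $G$ is $\mathcal N(\sigma x,1-\sigma^2)$. With $b_0=\sqrt{(x_0^2+1)/\eta}$, Markov's inequality gives, for $|x|\le x_0$,
$$\mathbb E\Big[\frac1\sigma\varphi\Big(\frac{x-\xi}\sigma\Big)\mathbf 1\{|x-\xi|\le b_0\sigma\}\Big]\ge(1-\eta)\varphi(x).$$
Choose $h\in(0,1]$ with $e^{-b_0h-h^2/2}\ge1-\eta$. Restrict the law of $\xi$ to $|\xi|\le x_0+b_0$, and round it to the grid $h\sigma\mathbb Z$. On the event in the display, rounding multiplies the kernel by at least $1-\eta$. We obtain $O_\eta(1/\sigma)$ components of total weight at most one, whose sum is at least $(1-\eta)^2\varphi$ on $[-x_0,x_0]$.

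Combine the two families, normalize, and use $(1-\eta)^2/(1+\eta)\ge1-3\eta$. ∎

Now fix $\eta\in(0,1/3)$, and put
$$y=\frac{\log N}{2l},\qquad\sigma=\frac{\tanh((1+\eta)y)}{1-\eta}\le\frac{1+\eta}{1-\eta}\tanh y .$$
We show that, as $N\to\infty$ and uniformly in $l$,
$$\rho_{\rm com}(l,N)\ge(1-3\eta-o(1))/\sigma^2.\tag{9}$$
This is trivial if $\sigma\ge1$.

If $\sigma<1$, then $y$ is bounded in terms of $\eta$, so $\sigma\ge c_\eta y$ for some $c_\eta>0$. Take $d=\lceil N\log N\rceil$ and $\Lambda=\sqrt{2d}$, so that $\log\Lambda=(1+o(1))\,ly$. Lemma A.7 uses at most
$$O_\eta\Big(\frac l{\log N}\Big)+\frac{1+o(1)}{1+\eta}\,l$$
components, which is at most $l$ for large $N$. The resulting mixture in Lemma A.4 has a common covariance, and (3) gives (9). Letting $\eta\to0$ completes the proof of Theorem 3.3. ∎

### A.5 Proof of Corollary 4.1: Optimality in High Dimension

Minkowski's inequality gives $\mathbb E\Delta_j^4\le B$. For any $N$-trimming, Cauchy–Schwarz gives $(s_j-s_j^\theta)^2\le B\,\mathbb E\theta_j$. Hence $\|s-s^\theta\|\le\sqrt{BN}$, and also $\|s^\theta\|\le\sqrt{Bd}$. Comparing $s$ with $s^\theta/\rho\in\mathcal G$, we find that every knockoff satisfies
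$$\frac{\operatorname{dist}(s,\mathcal G)}{\sqrt d}\le\sqrt B\,\Big(\sqrt{N/d}+1-\frac1{\rho(P,N)}\Big).$$
In case 1, apply Theorem 3.2, let $d\to\infty$, and then let $\eta\to0$. In case 2, apply Theorem 3.3 with $N=\sqrt d$.

For the last claim, fix $\sigma<1$ with $\operatorname{artanh}\sigma>1/a$. Then fix $\eta$ small enough that $\operatorname{artanh}((1-\eta)\sigma)>1/a$ and $\sigma^2<1-3\eta$. For large $d$, Lemma A.7 with $\Lambda=\sqrt{2d}$ uses at most $a\log d$ components.

In the mixture of Lemma A.4, the entries of the means are bounded and the common covariance is at most $2I$, so the fourth moments are bounded. That lemma gives a knockoff with
$$\sum_j(s_j-g_j)\ge(1-3\eta-\sigma^2)\,d-4\qquad\text{for all }g\in\mathcal G .$$
By Cauchy–Schwarz, $\operatorname{dist}(s,\mathcal G)/\sqrt d$ stays bounded away from zero. ∎
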